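# Can Label Noise Be Learned in Polynomial Time without Anchor Points? The Case of Observable Hidden Markov Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent learning from noisy labels relies on the *noise transition matrix*. Without *anchor points*, this matrix is usually sought by grid search or non-convex optimization, with no polynomial-time guarantee. In this paper, we give such a guarantee when each class generates sequences from its own unknown hidden Markov model. We assume that the transition matrix is invertible and that each model is *observable*, meaning that the law of the next few symbols determines the law of the hidden state. The state dynamics are arbitrary.

We learn the noisy data distribution in time polynomial in the number of classes, the sequence length, the number of look-ahead words, and the two condition numbers. Under a nondegeneracy condition, and with polynomial dependence on its constant, we then recover the transition matrix and a nearly Bayes-optimal classifier, up to relabeling. This condition does not require anchor points. With a single class, the result gives polynomial-time improper learning of observable hidden Markov models, for which the best bound known to us was quasi-polynomial. The method continues real prefixes with its own current model and learns to predict where the splice occurred.

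## 1 Introduction

Once the transition matrix $T$ is known, losses can be corrected so that noisy labels lead to the optimal clean classifier [14, 17, 18]. The difficulty is to obtain $T$. Xia et al. [22] described two routes and the obstacle on each. Reading $T$ off the noisy class posterior requires anchor points, which are instances whose clean class is almost certain. Cross-validating $T$ takes time exponential in the number of classes. Their $T$-Revision method replaces this search by gradient descent. It performs well empirically, but is not proved to find $T$.

Later work has mainly addressed the statistical side. The matrix is identifiable from sufficiently scattered posteriors [12], from neighbors sharing a clean label [24], from conditionally independent views [15], or from log-linear density ratios [23]. The criteria in [12, 23] are non-convex. The finite-sample bounds in [4] contain a bias that is small under a relaxed anchor-point assumption. Moment methods [1] are efficient when several small views of an example each have full rank. None of these results gives an efficient learner when the evidence for a class is spread over a long instance and passes through hidden variables.

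The standard example is classification with one hidden Markov model (HMM) per class, as used for speech and biological sequences. Here there is a computational gap even with clean labels. Spectral algorithms [9, 16, 21] need a short window of the past, as well as one of the future, to be informative about the state. Observability, which is the condition on the future alone, gives polynomial sample complexity [11]. The best running time we know under that condition is quasi-polynomial [6].

In this paper, we close this gap and handle an unknown $T$ at the same time. Theorem 1 learns, in polynomial time, any process that obeys a stable linear recursion in known features and observed views. Theorem 2 applies it to observable HMM classes, and to autoregressive classes, under unknown invertible label noise. Under a nondegeneracy condition it also recovers $T$ and the classifier. Proposition 1 shows that this condition holds, with some positive constant, for any distinct stationary irreducible observable HMMs once the sequences are long enough.

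Section 2 gives the setting. Section 3 presents the method and its guarantees, Section 4 compares them with earlier ones, and Section 5 concludes. The proofs are in the appendices.

## 2 Label-Noise Learning with Hidden States

**Preliminaries.** An instance is a string $X=(X_1,\dots,X_d)$ over an alphabet $\Sigma$ of size $q$. Its clean label is $Y\in[C]$, and every class has positive probability. The learner sees independent copies of $(X,\bar Y)$, where $\bar Y$ is the noisy label. We write $x_{\le t}$ for a prefix, $e_j$ for a standard basis vector, and $\mathrm{TV}$ for total variation distance. Unmarked norms are Euclidean or spectral. Running time counts real arithmetic operations, random draws, and evaluations of known feature maps. The learner is given the numerical bounds in each assumption.

**Transition matrix.** The noise is class-dependent: $P(\bar Y=j\mid Y=i,X)=T_{ij}$. The matrix $T$ is unknown, and $\|T^{-1}\|\le\kappa$ for some $\kappa\ge1$.

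**Class models.** We consider two families. All their parameters are unknown.

**(H) Observable hidden Markov classes.** Class $i$ has hidden states $S_0,\dots,S_d$, with an arbitrary initial law. Given the past and $S_{t-1}=s$, it emits $X_t=a$ and moves to $S_t=s'$ with probability $A_{i,t}(a)_{s's}$. Fix a look-ahead $1\le k<d$. Let column $s$ of $O_{i,t}$ be the law of $(X_{t+1},\dots,X_{\min(t+k,d)})$ in class $i$, started from $S_t=s$. We assume
$$\|O_{i,t}y\|\ge\|y\|/\kappa\qquad\text{for all }y,\ i,\text{ and }0\le t<d-k .$$
For an ordinary HMM and $k=1$, this is a condition on the emission matrix only. The dynamics may be singular, time-varying, or non-mixing. Different classes may look identical on every short window.

**(A) Autoregressive classes.** For all prefixes,
$$P(X_{t+1}=a\mid Y=i,X_{\le t}=x_{\le t})=\langle\theta_{i,t,a},\psi_t(x_{\le t})\rangle,$$
where $\psi_t$ is a known map into the unit ball of $\mathbb R^{D}$ and $\|\theta_{i,t,a}\|\le\kappa$. The map may depend on the whole history. This covers Bayesian networks of bounded in-degree with a known ordering and unknown, class-specific edges.

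We put $k=1$ in (A) and $D=1$ in (H).

**Anchor points and probes.** Some further condition is needed to identify $T$, since two classes could have the same distribution. We use one that does not ask for confident posteriors.

A *probe* is a set $W\subseteq[d]$ with $q^{|W|}\le m$, together with a known map $\chi$ from $\Sigma^d$ to the unit ball of $\mathbb R^m$. The usual choice is a short window and its one-hot encoding. Put
$$\xi_i=\mathbb E\big[\mathbf 1\{Y=i\}\,\chi(X)\mid X_{[d]\setminus W}\big]\in\mathbb R^m .$$
A known list of $J$ probes is *$\lambda$-nondegenerate*, for $0<\lambda\le1$, if the following hold.

- **(N1)** For each probe and all $v_1,\dots,v_C\in\mathbb R^m$, we have $\mathbb E(\sum_i\langle v_i,\xi_i\rangle)^2\ge\lambda\sum_i\mathbb E\langle v_i,\xi_i\rangle^2$.
- **(N2)** For each $i\ne j$, some probe and some unit vector $v$ satisfy $\langle v,\xi_j\rangle=0$ almost surely and $\mathbb E\langle v,\xi_i\rangle^2\ge\lambda$.

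Condition (N1) is linear independence of the classes as functions of the *entire* remaining string. Condition (N2) says that class $j$ obeys a linear constraint which class $i$ violates.

## 3 Label-Noise Learning in Polynomial Time

### 3.1 Motivation

Append the noisy label to the instance as $X_{d+1}=\bar Y$. Let the *view* $V_t$ consist of $\bar Y$ and the next $k$ symbols of the instance, or as many as remain. In both class models, the joint probabilities of a prefix and its view satisfy a linear recursion. The following definition isolates what we use. Such recursions are observable operator models [10], and condition (ii) is a form of B-stability [3].

**Definition 1.** Let $X_1,\dots,X_H$ take values in alphabets $\Sigma_t$ of size at most $N$. Suppose each example comes with views $V_0,\dots,V_{H-1}\in[N]$, where $X_{t+1}$ is a known function of $V_t$. Put
$$u_t(x_{\le t})=\big(P(X_{\le t}=x_{\le t},V_t=v)\big)_{v\in[N]} .$$
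Let $\phi_t$ be known maps from prefixes to the unit ball of $\mathbb R^{D'}$. The process is *$K$-stable*, for $K\ge1$, if there are matrices
$$B_t(x_{\le t})=\sum_l\phi_{t,l}(x_{\le t})B_{t,l},\qquad \sum_l\|B_{t,l}\|_F^2\le K^2,$$
with two properties:

(i) $u_t(x_{\le t})=B_t(x_{\le t})\,u_{t-1}(x_{\le t-1})$ for all strings and $1\le t<H$.

(ii) For all $0\le s<t<H$, all $x_{\le s}$ and all $j$,
$$\sum_{x_{s+1},\dots,x_t}\|B_t(x_{\le t})\cdots B_{s+1}(x_{\le s+1})e_j\|_1\le K .$$

It is tempting to estimate each $B_t$ and multiply the estimates. However, data determine $B_t$ well only in directions that the process visits appreciably. In other directions an estimate may expand, so a small error can grow exponentially along the string. Restricting the estimates to valid model parameters prevents this, but restores the non-convex search.

Our method never estimates $B_t$. It trains a predictor that is forced to obey the *true* recursion, whose stability is given.

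### 3.2 Splice-point estimator

Suppose next-symbol rules $Q_1,\dots,Q_t$ have been built, with all probabilities at least $\tau$. Write $Q(z_{\le s})=\prod_{l\le s}Q_l(z_l\mid z_{<l})$. We create an auxiliary classification problem:

1. Draw a real example and an independent uniform $s\in\{0,\dots,t\}$.
2. Keep $X_{\le s}$ and continue it to length $t$ using $Q_{s+1},\dots,Q_t$. Call the result $Z$.
3. Give $Z$ the label $L=(s,V_s)$, where $V_s$ belongs to the real example.

Put $w_s(z)=u_s(z_{\le s})/Q(z_{\le s})$. The probability that $Z=z$ and $L=(s,v)$ is $Q(z)w_s(z)_v/(t+1)$. Hence the posterior $g^*=(g_0^*,\dots,g_t^*)$ of $L$ is
$$g_s^*(z)=\frac{w_s(z)}{\Omega(z)},\qquad \Omega(z)=\sum_{s=0}^t\frac{P(z_{\le s})}{Q(z_{\le s})}.\tag{1}$$
The normalizer is common to all blocks. Therefore
$$g_0^*=u_0\mathbf 1^\top g_0^*,\qquad g_s^*=G_sg_{s-1}^*,\qquad G_s(z)=\frac{B_s(z_{\le s})}{Q_s(z_s\mid z_{<s})}.\tag{2}$$
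These identities have unknown coefficients, but they are linear in $\Phi\otimes g^*$, where
$$\Phi(z)=\frac1{\sqrt H}\Big(1,\ \frac{\tau\phi_1(z_1)}{Q_1(z_1)},\ \dots,\ \frac{\tau\phi_t(z_{\le t})}{Q_t(z_t\mid z_{<t})}\Big)$$
is computable and has norm at most one.

For a predictor $g$ with values in the probability simplex, define
$$M(g)=\mathbb E\Big[\big(\Phi(Z)\otimes(e_L-g(Z))\big)\big(\Phi(Z)\otimes g(Z)\big)^\top\Big].\tag{3}$$
If $M(g)$ is small, then $g$ approximately satisfies every identity of this linear form that $g^*$ satisfies. The learner does not need to know which identities these are.

Making (3) small is a form of degree-two multicalibration [7], and the procedure for doing so follows [7, 8]. Classifying among intermediate distributions is related to telescoping density-ratio estimation [19]. Fixing one position at a time recalls forward training [20]. What is new is the auxiliary problem, in which calibration alone forces $g$ to be close to the Bayes posterior.

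### 3.3 Implementation

After learning the noisy distribution, we recover $T$ from the probes. For each probe let
$$\bar\xi=\mathbb E[e_{\bar Y}\otimes\chi(X)\mid X_{[d]\setminus W}],\qquad\bar\Gamma=\mathbb E[\bar\xi\bar\xi^\top].$$
For a small $\zeta>0$, define a quadratic form on $C\times C$ matrices by
$$F(U)=\sum_{\text{probes}}\operatorname{tr}\Big[\zeta(\bar\Gamma+\zeta I)^{-1}(U\otimes I)\bar\Gamma(U\otimes I)^\top\Big].\tag{4}$$
Under nondegeneracy, $F$ is small only near matrices that have the rows of $T$ as eigenvectors. This step adapts the adjoint-algebra approach to subspace decomposition [2] and the random diagonalization used in [1].

> **Algorithm 1: Splice and Calibrate.**
>
> **Input:** noisy examples; parameters $\tau,\alpha,\zeta$.
>
> **Stage 1: Learn the noisy distribution.** For $t=0,\dots,H-1$:
>
> 1. Start with the uniform predictor $g$.
> 2. Estimate (3) by $\hat M$ from fresh spliced examples. If $\|\hat M\|_F>3\alpha/4$, make the following update and repeat this step, where Proj is Euclidean projection onto the simplex:
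> $$g\leftarrow\operatorname{Proj}\Big(g+\frac{\alpha}{2\|\hat M\|_F}(\Phi^\top\otimes I)\hat M(\Phi\otimes g)\Big).$$
> 3. Normalize the last block $g_t(z)$ to a law of $V_t$, using the uniform law if the block is zero. Let $\hat p(a\mid z)$ be the induced law of $X_{t+1}$. Set $Q_{t+1}(a\mid z)=\tau+(1-\tau|\Sigma_{t+1}|)\hat p(a\mid z)$.
>
> **Stage 2: Learn $T$ and the classifier.**
>
> 4. Estimate each $\bar\Gamma$ by sampling from $Q$, and form the corresponding version $\hat F$ of (4).
> 5. Project a standard Gaussian $C\times C$ matrix onto the span of the $C$ lowest eigenvectors of $\hat F$. Scale the right eigenvectors of the resulting matrix to sum to one, and use them as the rows of $\hat T$.
>
> **Output:** $Q$, $\hat T$, and $\hat f(x)=\arg\max_i\big(\hat T^{-\top}Q(x,\cdot)\big)_i$.

### 3.4 Learning guarantees

**Theorem 1.** *Let $P$ be the law of a $K$-stable process, and let $\varepsilon,\delta\in(0,1)$. With suitable $\tau$ and $\alpha$, Stage 1 uses $\operatorname{poly}(H,N,D',K,1/\varepsilon,\log(1/\delta))$ examples and time. With probability at least $1-\delta$, it returns $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$. The law $Q$ can be evaluated and sampled in polynomial time.*

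The proof is in Appendix A. The error bound for each round does not depend on the accuracy of earlier rounds, so errors add and do not multiply.

**Theorem 2.** *Assume model (H) or (A), with $\|T^{-1}\|\le\kappa$. Each statement below holds with probability at least $1-\delta$.*

*(a) Stage 1 learns the law of $(X,\bar Y)$ to total variation $\varepsilon$, using $\operatorname{poly}(C,d,q^k,D,\kappa,1/\varepsilon,\log(1/\delta))$ examples and time.*

*(b) Suppose also that a $\lambda$-nondegenerate list of $J$ probes is given. Using $\operatorname{poly}(C,d,q^k,D,\kappa,J,m,1/\lambda,1/\varepsilon,1/\delta)$ examples and time, Algorithm 1 returns $\hat T$ and $\hat f$ such that, after one common relabeling of the classes,*
$$\max_i\|\hat T_{i\cdot}-T_{i\cdot}\|_1\le\varepsilon,\qquad P(\hat f(X)\ne Y)\le\min_fP(f(X)\ne Y)+\varepsilon .$$

The two parts are proved in Appendices B and C. If $T_{ii}>T_{ij}+\varepsilon$ for all $j\neq i$, the largest entry of each estimated row determines the relabeling. Taking $C=1$ in part (a) gives the following.

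**Corollary 1.** *The length-$d$ output law of any HMM satisfying the observability condition in (H) can be learned to total variation $\varepsilon$, with probability $1-\delta$, from independent sequences in time $\operatorname{poly}(d,q^k,\kappa,1/\varepsilon,\log(1/\delta))$. The output is an autoregressive model and need not be an HMM.*

For stationary irreducible models, nondegeneracy with some positive constant only requires the classes to differ.

**Proposition 1.** *In model (H), let each class be time-homogeneous, with at most $r$ states and an irreducible state chain started from its stationary law. Suppose the $C$ output processes are distinct and $d\ge Cr+k+1$. Then the one-hot probe on the last $k+1$ positions is $\lambda$-nondegenerate for some $\lambda>0$.*

The proof is in Appendix D. The constant can be very small, and Theorem 2(b) pays polynomially in $1/\lambda$.

## 4 Comparison with Earlier Guarantees

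**The role of anchor points.** Proposition 1 allows the class likelihoods to be arbitrarily close to one another on every string. With a uniform prior, all clean posteriors are then nearly uniform. There are no anchor points, and the scattering condition of [12] fails. Appendix D also gives an example in which every posterior probability is at most $4/C$ and $\lambda$ is of order $C^{-4}$.

**The role of the state dynamics.** The table compares Corollary 1 with earlier results for a single HMM.

| Result | Main requirement | Cost |
|---|---|---|
| Spectral methods [9, 16, 21] | Observability, and singular-value bounds involving the dynamics | Polynomial |
| Jin et al. [11] | One-step observability | Polynomially many examples; no polynomial time bound in general |
| Golowich, Moitra and Rohatgi [6] | One-step observability | Quasi-polynomial time for a constant observability parameter |
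| Liu and Moitra [13] | Conditional queries, without observability | Polynomial |
| Corollary 1 | $k$-step observability | Polynomial in $d$, $q^k$, $\kappa$ and $1/\varepsilon$ |

**The two invertibility conditions.** There is evidence that neither can simply be removed from Theorem 2(a). Without observability, a single HMM can encode noisy parity [16]. If $T$ has rank one, the labels carry no information. Even one-state classes then give mixtures of product distributions, whose learning is at least as hard as learning decision trees under the uniform distribution [5].

## 5 Conclusion

For observable hidden Markov classes and for autoregressive classes with known features, unknown invertible label noise does not prevent polynomial-time distribution learning. Under nondegeneracy, the transition matrix and the classifier can also be learned, with neither anchor points nor an exponential search.

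The results are theoretical. The polynomials have large degree, the class model is assumed exact, and (N1)–(N2) are sufficient conditions that we do not claim are necessary. Reducing the degree and learning the features together with the noise remain open.

## Appendix A. Proof of Theorem 1

We use three lemmas. The first two concern round $t$, conditionally on all earlier rounds.

**Lemma 1.** *With $O(\alpha^{-2}\log(2H/(\alpha\delta)))$ fresh examples per estimate, and with probability at least $1-\delta/H$, Step 2 stops after at most $4/\alpha^2$ updates and gives $\|M(g)\|_F\le\alpha$.*

**Lemma 2.** *For any rules $Q_1,\dots,Q_t$ bounded below by $\tau$, the inequality $\|M(g)\|_F\le\alpha$ implies*
$$\mathbb E_{z\sim Q}\|g(z)-g^*(z)\|_1\le\beta:=3H^{5/2}NK\alpha^{1/4}\tau^{-1/2}.$$

**Lemma 3.** *Let $\mathcal G_t$ be the set of strings $z$ of length $t$ with $P(z_{\le s})\le2Q(z_{\le s})$ for all $s\le t$. Suppose that, for every $t<H$,*
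$$\sum_{z\in\mathcal G_t}P(z)\,\|P(X_{t+1}=\cdot\mid z)-Q_{t+1}(\cdot\mid z)\|_1\le\varepsilon_1 .$$
*Then $\mathrm{TV}(P,Q)\le3H\varepsilon_1/2$.*

**Accuracy.** Fix $z\in\mathcal G_t$ with $P(z)>0$. By (1), normalizing $g_t^*(z)$ gives the true conditional law of $V_t$. Also $\Omega(z)\le2H$, so
$$\|g_t^*(z)\|_1\ge\frac{P(z)}{2HQ(z)}.$$
For nonnegative vectors $a$ and $b\neq0$, their normalizations differ in $\ell_1$ by at most $2\|a-b\|_1/\|b\|_1$. This also holds under our convention for $a=0$. Passing from $V_t$ to $X_{t+1}$ does not increase the distance, and the smoothing in Step 3 adds at most $2\tau N$.

Multiply by $P(z)$, sum over $\mathcal G_t$, and apply Lemma 2. The hypothesis of Lemma 3 follows with $\varepsilon_1=4H\beta+2\tau N$. Choose
$$\tau=\frac{\varepsilon}{8HN},\qquad\alpha=\tau^2\Big(\frac{\varepsilon}{48H^5NK}\Big)^4 .$$
Then $\beta\le\varepsilon/(16H^2)$ and $\varepsilon_1\le\varepsilon/(2H)$, so $\mathrm{TV}(P,Q)\le\varepsilon$. By Lemma 1, all $H$ rounds succeed with probability at least $1-\delta$.

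**Running time.** Abort any round that exceeds $4/\alpha^2$ updates. The predictor of a round is stored as its list of matrices $\hat M$, each of polynomial size. Given $\Phi(z)$, it is evaluated by replaying the updates.

The vector $\Phi(z)$ involves earlier rules only at prefixes of the same string $z$. We therefore compute $Q_1,Q_2,\dots$ from left to right and store their values, evaluating each round's predictor once. The same pass samples from $Q$ or continues a given prefix. All steps take polynomial time. This proves Theorem 1. ∎

### A.1 Proof of Lemma 1

The random matrix in (3) has Frobenius norm at most $\sqrt2$. An average of $n$ copies therefore has expected Frobenius error at most $\sqrt{2/n}$. By McDiarmid's inequality, its error exceeds this by more than $2\sqrt{\log(1/\delta')/n}$ with probability at most $\delta'$. With the stated sample size, a union bound shows that the first $\lfloor4/\alpha^2\rfloor+1$ estimates all have error at most $\alpha/4$, with probability at least $1-\delta/H$.

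On this event, stopping gives $\|M(g)\|_F\le\alpha$. If the procedure continues, put
$$h=(\Phi^\top\otimes I)\hat M(\Phi\otimes g)/\|\hat M\|_F .$$
Then $\|h\|\le1$ and
$$\mathbb E\langle g^*-g,h\rangle=\langle\hat M,M(g)\rangle/\|\hat M\|_F\ge\alpha/2 .$$
Projection onto the simplex does not increase the distance to $g^*$. So the update lowers $\mathbb E\|g-g^*\|^2$ by at least $\alpha^2/2-\alpha^2/4=\alpha^2/4$. This quantity is nonnegative and is initially at most one. ∎

### A.2 Proof of Lemma 2

**The predictor inherits linear identities.** Suppose $\langle\theta,\Phi\otimes g^*\rangle=0$ everywhere. Since $\mathbb E[e_L\mid Z]=g^*(Z)$,
$$\mathbb E\langle\theta,\Phi\otimes g\rangle^2=-\theta^\top M(g)\theta\le\alpha\|\theta\|^2.\tag{5}$$
This is a vector form of the second-moment inequality in [7].

Define the residuals
$$\rho_0=g_0-u_0\mathbf 1^\top g_0,\qquad\rho_s=g_s-G_sg_{s-1}\quad(1\le s\le t).$$
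Each equals $\Theta_s(\Phi\otimes g)$ for a constant matrix $\Theta_s$, and $\Theta_s(\Phi\otimes g^*)=0$ by (2). Reading off the coefficients gives
$$\|\Theta_0\|_F^2\le4HN,\qquad\|\Theta_s\|_F^2\le H(N+K^2/\tau^2).$$
Both bounds are at most $4HNK^2/\tau^2$.

The choice $s=0$ in the splicing procedure produces $Z\sim Q$. Hence $Q$ is at most $H$ times the law of $Z$. Applying (5) to each row of $\Theta_s$ gives
$$\mathbb E_Q\|\rho_s\|_1\le\big(N\,\mathbb E_Q\|\rho_s\|^2\big)^{1/2}\le2HNK\sqrt\alpha/\tau .$$
Thus $R=\sum_s\|\rho_s\|_1$ satisfies
$$\mathbb E_QR\le2H^2NK\sqrt\alpha/\tau.\tag{6}$$

**The true recursion has small expected growth.** Let
$$\Xi(z)=\max_{0\le s\le s'\le t}\ \max_j\|G_{s'}(z)\cdots G_{s+1}(z)e_j\|_1,$$
where an empty product is the identity. Condition on $z_{\le s}$ and average one such term under $Q$. The probabilities $Q_{s+1},\dots,Q_{s'}$ cancel the denominators in (2), so condition (ii) bounds the average by $K$. Bounding the maximum by the sum yields
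$$\mathbb E_Q\Xi\le H^2NK.\tag{7}$$

**Combining the bounds.** Fix $z$ and put $c=\mathbf 1^\top g_0(z)$. Since $w_s=G_s\cdots G_1u_0$, telescoping gives
$$g_{s'}=c\,w_{s'}+\sum_{s=0}^{s'}G_{s'}\cdots G_{s+1}\rho_s .$$
Hence $\|g-cw\|_1\le H\Xi R$, where $w=(w_0,\dots,w_t)$. The entries of $g$ sum to one and those of $w$ sum to $\Omega$. It follows that
$$\|cw-g^*\|_1=|c\Omega-1|\le H\Xi R .$$
Therefore
$$\|g-g^*\|_1\le2\min(1,H\Xi R)\le2\sqrt{H\Xi R}.$$
By Cauchy–Schwarz, (6) and (7), the expectation under $Q$ is at most $2(2H^5N^2K^2\sqrt\alpha/\tau)^{1/2}\le\beta$. No independence between $\Xi$ and $R$ is used, so $g_s$ may depend on symbols after position $s$. ∎

### A.3 Proof of Lemma 3

Generate $X\sim P$ and $X'\sim Q$ together, coupling their next symbols maximally as long as the prefixes agree. Let $E$ be the event that their first disagreement comes immediately after a common prefix in some $\mathcal G_t$. By hypothesis, $\Pr(E)\le H\varepsilon_1/2$.

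Let $\mathcal B$ be the set of full strings having a prefix $z$ with $P(z)>2Q(z)$. Partitioning $\mathcal B$ by the shortest such prefix shows that $Q(\mathcal B)\le P(\mathcal B)/2$.

If $X\in\mathcal B$ and $E$ fails, then $X'$ shares this shortest prefix, so $X'\in\mathcal B$. Consequently
$$P(\mathcal B)\le Q(\mathcal B)+\Pr(E)\le P(\mathcal B)/2+H\varepsilon_1/2,$$
which gives $P(\mathcal B)\le H\varepsilon_1$.

If $X\notin\mathcal B$ and $E$ fails, then $X=X'$. Thus $\mathrm{TV}(P,Q)\le P(\mathcal B)+\Pr(E)\le3H\varepsilon_1/2$. ∎

## Appendix B. Proof of Theorem 2(a)

Use the views of Section 3.1, with $H=d+1$ and $N=Cq^k$. Pad shorter vectors with zeros. We show that both models are $K$-stable with $K=N^2\kappa^2$ and $D'=qD$. Theorem 1 then applies.

**Model (H).** Treat $(Y,S_t)$ as one hidden state. Put
$$A_t(a)=\bigoplus_iA_{i,t}(a),\qquad O_t=(T^\top\otimes I)\bigoplus_iO_{i,t}.$$
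If $b$ is the law of $(Y,S_0)$, then $u_t=O_tA_t(x_t)\cdots A_1(x_1)b$. For $t<d-k$, the matrix $O_t$ has full column rank, and hence at most $N$ columns. Its pseudoinverse satisfies $\|O_t^\dagger\|\le\kappa^2$.

Take $\phi_t=e_{x_t}$. For $t\le d-k$, set $B_t(a)=O_tA_t(a)O_{t-1}^\dagger$. For $t>d-k$, the view $V_{t-1}$ lists all remaining symbols, and we let $B_t(a)$ select the coordinates with $X_t=a$. In both cases $B_t(a)O_{t-1}=O_tA_t(a)$, which proves (i).

For $s<d-k$ we have
$$B_t\cdots B_{s+1}=O_tA_t\cdots A_{s+1}O_s^\dagger .$$
The matrices $A_t(a)$ are nonnegative, and $O_t$ and $\sum_aA_t(a)$ are column-stochastic. So the sum in (ii) is at most $\|O_s^\dagger e_j\|_1\le\sqrt N\kappa^2$. For $s\ge d-k$, the product only selects coordinates, and the sum is at most one. The one-step case of these bounds gives $\sum_a\|B_t(a)\|_F^2\le N^2\kappa^4$.

**Model (A).** For $t<d$, let $B_t(x_{\le t})$ act on a vector $y$ indexed by (noisy label, symbol) by
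$$(B_ty)(j,a)=\sum_iT_{ij}\,\langle\theta_{i,t,a},\psi_t(x_{\le t})\rangle\,\big(T^{-\top}y(\cdot,x_t)\big)_i .$$
Let $B_dy=y(\cdot,x_d)$. Condition (i) holds because $T^{-\top}u_{t-1}(\cdot,x_t)=P(Y=\cdot,X_{\le t}=x_{\le t})$.

For $t<d$, each entry of $B_t$ is linear in $\phi_t=e_{x_t}\otimes\psi_t$, with coefficient norm at most $\sqrt C\kappa^2$. The matrix $B_d$ is linear in $\phi_d=e_{x_d}$. The total Frobenius norm of the coefficients is thus at most $N\sqrt C\kappa^2\le K$.

Apply $B_t\cdots B_{s+1}$ to $e_{(j,a)}$. The result vanishes unless $x_{s+1}=a$. In that case it is a combination of probability vectors, one for each class $i$, with coefficients
$$(T^{-\top}e_j)_i\,P(x_{s+2},\dots,x_t\mid Y=i,x_{\le s+1}).$$
The sum in (ii) is therefore at most $\|T^{-\top}e_j\|_1\le\sqrt C\kappa$. ∎

## Appendix C. Proof of Theorem 2(b)

Let $\mathcal A=\{T^\top\Lambda T^{-\top}:\Lambda\text{ diagonal}\}$. This space has dimension $C$. Distances between matrices are measured in the Frobenius norm, and we use $\|T\|\le\sqrt C$.

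**Lemma 4.** *Under (N1) and (N2):*

1. *$F(U)\le(JC^2m\zeta/\lambda)\|U\|_F^2$ for $U\in\mathcal A$.*
2. *$F(U)\ge\gamma\operatorname{dist}(U,\mathcal A)^2$ for all $U$, where $\gamma=\lambda^2/(C^3\kappa^4)$.*

We prove the lemma in Section C.1.

**Estimating the form.** Let $\zeta\le1$, and run Stage 1 with accuracy $\zeta^2/20$ and failure probability $\delta/4$. Let $\bar\xi^Q$ and $\bar\Gamma^Q$ be the probe quantities under $Q$.

Both $\bar\xi$ and $\bar\xi^Q$ have norm at most one. Multiplying each by the probability of its conditioning string and using the triangle inequality gives $\mathbb E_P\|\bar\xi-\bar\xi^Q\|\le4\mathrm{TV}(P,Q)$. Hence
$$\|\bar\Gamma-\bar\Gamma^Q\|\le10\,\mathrm{TV}(P,Q)\le\zeta^2/2 .$$
The vector $\bar\xi^Q$ is computed by evaluating $Q$ on at most $Cm$ completions. Averaging its outer product over polynomially many draws from $Q$ gives a positive semidefinite $\hat\Gamma$ with $\|\hat\Gamma-\bar\Gamma\|\le\zeta^2$. This holds for all probes, except with a further probability $\delta/4$.

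By the resolvent identity, replacing $\bar\Gamma$ by $\hat\Gamma$ changes $\zeta(\bar\Gamma+\zeta I)^{-1}$ by at most $\zeta$. Therefore
$$|\hat F(U)-F(U)|\le2Jm\zeta\|U\|_F^2 .$$

**Estimating the space.** Put $\omega=3JC^2m\zeta/\lambda$. By Lemma 4, $\hat F\le\omega$ on the unit sphere of $\mathcal A$. By the min–max principle, the same holds on the unit sphere of the space $\hat{\mathcal A}$ chosen in Step 5. There $F\le2\omega$, so every unit element of $\hat{\mathcal A}$ is within $\sqrt{2\omega/\gamma}$ of $\mathcal A$. The two spaces have equal dimension, and so their orthogonal projectors satisfy
$$\|\hat\Pi-\Pi\|\le\sqrt{2\omega/\gamma}.\tag{8}$$

**Estimating the rows.** Let $G$ be the Gaussian matrix, and write $\Pi G=T^\top\Lambda T^{-\top}$. As a linear functional on $\mathcal A$, the difference $\Lambda_{ii}-\Lambda_{jj}$ has norm at least $1/\kappa$. Indeed, it equals one at $T^\top e_ie_i^\top T^{-\top}$, whose norm is at most $\kappa$. Gaussian anti-concentration and Markov's inequality now show that, with probability at least $1-\delta/2$,
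$$\min_{i\ne j}|\Lambda_{ii}-\Lambda_{jj}|\ge\Delta:=\frac{\delta}{2C^2\kappa},\qquad\|G\|_F\le\frac{2C}{\sqrt\delta}.$$
On this event, (8) gives $T^{-\top}(\hat\Pi G)T^\top=\Lambda+E$ with
$$\|E\|\le\nu:=2C^{3/2}\kappa\sqrt{2\omega/(\gamma\delta)} .$$

Take $\zeta$ small enough that $\nu\le\Delta/(8\sqrt C)$. By the Bauer–Fike theorem and continuity of eigenvalues, each disc of radius $\nu$ around a $\Lambda_{ii}$ contains exactly one eigenvalue $\mu_i$ of $\Lambda+E$. It is real because the matrix is real.

Let $y$ be a corresponding unit eigenvector with $y_i\ge0$. From $(\Lambda-\mu_iI)y=-Ey$, its coordinates other than $i$ have Euclidean norm at most $2\nu/\Delta$. Hence $\|y-e_i\|_1\le4\sqrt C\nu/\Delta\le1/2$. After rescaling $y$ to sum to one, its $\ell_1$ distance to $e_i$ is at most $16\sqrt C\nu/\Delta$.

The matching eigenvector of $\hat\Pi G$ is $T^\top y$. The map $T^\top$ preserves coordinate sums and does not increase $\ell_1$ norms. So, after relabeling,
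$$\max_i\|\hat T_{i\cdot}-T_{i\cdot}\|_1\le16\sqrt C\nu/\Delta.\tag{9}$$
The right side is $\sqrt\zeta$ times a polynomial in $C,\kappa,J,m,1/\lambda$ and $1/\delta$.

**The classifier.** We have $P(x,Y=\cdot)=T^{-\top}P(x,\bar Y=\cdot)$. Comparing $\hat f(x)$ with the Bayes choice at each $x$ bounds the excess risk by
$$\sum_x\big\|\hat T^{-\top}Q(x,\cdot)-P(x,Y=\cdot)\big\|_1\le\sqrt C\,\|\hat T^{-1}-T^{-1}\|+2\sqrt C\kappa\,\mathrm{TV}(P,Q).$$
When $\|\hat T-T\|\le1/(2\kappa)$, we have $\|\hat T^{-1}-T^{-1}\|\le2\kappa^2\|\hat T-T\|$. An inverse-polynomial $\zeta$ therefore makes both (9) and the excess risk at most $\varepsilon/2$. Both eigenvalue computations have inverse-polynomial gaps, so polynomial time suffices to keep their numerical errors within the remaining $\varepsilon/2$. ∎

### C.1 Proof of Lemma 4

For a probe, let $\xi=(\xi_1,\dots,\xi_C)$ and $\Gamma=\mathbb E[\xi\xi^\top]$. Class-dependent noise gives
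$$\bar\Gamma=(T^\top\otimes I)\,\Gamma\,(T\otimes I).$$

For the first claim, let $U=T^\top\Lambda T^{-\top}$. By Cauchy–Schwarz and (N1),
$$(\Lambda\otimes I)\Gamma(\Lambda\otimes I)\preceq C\|\Lambda\|^2\bigoplus_i\mathbb E[\xi_i\xi_i^\top]\preceq\frac{C\|\Lambda\|^2}{\lambda}\Gamma .$$
The number $\|\Lambda\|$ is the spectral radius of $U$, so it is at most $\|U\|_F$. Hence
$$(U\otimes I)\bar\Gamma(U\otimes I)^\top\preceq(C/\lambda)\|U\|_F^2\,\bar\Gamma .$$
Since $\operatorname{tr}[\zeta(\bar\Gamma+\zeta I)^{-1}\bar\Gamma]\le Cm\zeta$, summing over the probes proves the claim.

For the second claim, write $U=T^\top\tilde UT^{-\top}$ and fix $i\ne j$. Take the probe and the vector $v$ from (N2), and put $y=(T^{-1}e_j)\otimes v$. Then $\bar\Gamma y=0$ and $\|y\|\le\kappa$, so
$$\zeta(\bar\Gamma+\zeta I)^{-1}\succeq yy^\top/\kappa^2 .$$
Every term of (4) is nonnegative. Keeping this probe and using (N1) and (N2),
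$$F(U)\ge\kappa^{-2}\,\mathbb E\Big(\sum_l\tilde U_{jl}\langle v,\xi_l\rangle\Big)^2\ge\kappa^{-2}\lambda^2\tilde U_{ji}^2 .$$
Deleting the off-diagonal entries of $\tilde U$ shows that $\operatorname{dist}(U,\mathcal A)\le C^{3/2}\kappa\max_{i\ne j}|\tilde U_{ji}|$. The claim follows. ∎

## Appendix D. Proof of Proposition 1 and an Example

Drop the time index. Let $b_i$ be the stationary state law of class $i$, and let $\pi_i=P(Y=i)$. For a word $x$ of length $t$, write $A_i(x)=A_i(x_t)\cdots A_i(x_1)$. Let $O_i$ and $\tilde O_i$ be the $k$-step and $(k+1)$-step output matrices. Both are injective.

**Condition (N1).** Let $\mathcal R_t$ be the span of the vectors $(\pi_iA_i(x)b_i)_{i\le C}$ over words of length $t$. Summing over the first symbol and using stationarity gives $\mathcal R_t\subseteq\mathcal R_{t+1}$. Also
$$\mathcal R_{t+1}=\sum_a\Big(\bigoplus_iA_i(a)\Big)\mathcal R_t .$$
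The chain is therefore constant from its first repetition on. Dimensions are at most $Cr$, so $\mathcal R_t$ equals a fixed invariant space $\mathcal R$ for all $t\ge Cr$.

The output processes are distinct, and by irreducibility their empirical word frequencies converge to the word probabilities. So for each $i$ there are sets $E_t\subseteq\Sigma^t$ whose probability tends to one under class $i$ and to zero under every other class. Sum the spanning vectors over $E_t$ and let $t\to\infty$. This shows that $(0,\dots,\pi_ib_i,\dots,0)\in\mathcal R$. By invariance,
$$\mathcal R=\bigoplus_i\mathcal R^{(i)},\qquad\mathcal R^{(i)}=\operatorname{span}\{A_i(x)b_i:x\text{ any word}\}.$$

Since $d-k-1\ge Cr$, the range of $\Gamma$ is $\bigoplus_i\tilde O_i\mathcal R^{(i)}$. This is also the range of the block-diagonal part of $\Gamma$. Positive semidefinite matrices with equal ranges dominate positive multiples of each other, which gives (N1).

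**Condition (N2).** It suffices to show that $\tilde O_i\mathcal R^{(i)}\not\subseteq\tilde O_j\mathcal R^{(j)}$ for $i\neq j$. Then some unit vector is orthogonal to the second space but not to the first.

Suppose the inclusion holds. There is then a linear map $L:\mathcal R^{(i)}\to\mathcal R^{(j)}$ with $\tilde O_jL=\tilde O_i$ on $\mathcal R^{(i)}$. Summing out the last symbol gives $O_jL=O_i$. Fixing the first symbol to be $a$ gives
$$O_jA_j(a)L=O_iA_i(a)=O_jLA_i(a).$$
Since $O_j$ is injective, $A_j(a)L=LA_i(a)$.

The identity $O_jL=O_i$ shows that $L$ preserves coordinate sums. Thus $Lb_i$ sums to one and is fixed by $\sum_aA_j(a)$. Irreducibility forces $Lb_i=b_j$. It follows that $\mathbf 1^\top A_i(x)b_i=\mathbf 1^\top A_j(x)b_j$ for every word $x$, contrary to the distinctness of the processes. ∎

**An explicit constant without anchor points.** Let $C\ge3$, $\Sigma=[C]$ and $d=2$, with a uniform prior. Given $Y=i$, draw both symbols independently from row $i$ of
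$$\Psi=(I+\mathbf 1\mathbf 1^\top)/(C+1).$$
Likelihood ratios between classes are at most four, so every clean posterior probability is at most $4/C$.

For the one-hot probe on the second symbol, $\xi_i=\Psi_{i,X_1}\Psi_{i\cdot}$. Put $c_i=\langle v_i,\Psi_{i\cdot}\rangle$. Then
$$\mathbb E\Big(\sum_i\langle v_i,\xi_i\rangle\Big)^2=\frac{\|\Psi c\|^2}{C}\ge\frac{\|c\|^2}{C(C+1)^2},\qquad\frac{c_i^2}{C^2}\le\mathbb E\langle v_i,\xi_i\rangle^2\le\frac{c_i^2}{C}.$$
For (N2), take $v=(e_i-e_l)/\sqrt2$ with $l\notin\{i,j\}$. Both conditions hold with $\lambda=1/(2C^2(C+1)^2)$.
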